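\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sC}{\mathscr{C}^3}
\newcommand{\sT}{\mathsf{T}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}

\title{Stochastic Gradient Descent over $\calP_2$ with Rough Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic gradient descent (SGD) over the Wasserstein space $\calP_2$, the sampled velocity field can be replaced by a Gaussian field with the same mean and covariance. Existing results give a weak error of order $h^2$ in the step size, for smooth noise and on bounded time intervals. We determine the error when the noise is rough. If the mean velocity is smooth and the covariance kernel has a singularity of type $|x-y|^\alpha$ on the diagonal, $0<\alpha\le1$, then the weak error on $\calP_2(\R^d)$ is $\mathcal O(h^{2/(2-\alpha)})$. This exponent is optimal for every $\alpha$. In particular, order two survives for noise as rough as Brownian motion in space, and can fail for any rougher noise. For strongly convex objectives the bound is uniform in time, provided the kernel is regular or a condition-number bound holds. We also prove order two for a mean-field ReLU network, whose sample gradients are discontinuous and whose interaction kernel is not smooth. The proofs compare both dynamics with a chain whose noise is frozen along the deterministic trajectory.
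\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent~\cite{RM} minimizes an expected loss $\E_\gamma f(x,\gamma)$ over $x\in\R^d$ by the iteration $x_{n+1}=x_n-h\nabla f(x_n,\gamma_{n+1})$, with independent samples $\gamma_n$. The theory of stochastic modified equations~\cite{LTE} shows that, for smooth losses and up to an error $\mathcal O(h^2)$, the expectation of a smooth observable depends only on the mean and covariance of the sampled gradient. This is the usual justification for modeling gradient noise as Gaussian.

For wide neural networks and other mean-field models, the unknown is a probability measure. One minimizes $\E_\gamma\calE_\gamma(\rho)$ over $\calP_2=\calP_2(\R^d)$ by
\begin{equation}\label{eq:sgd}
\rho_{n+1}=\big(\Id-hu_{\gamma_{n+1}}(\cdot,\rho_n)\big)_\#\rho_n,
\qquad u_\gamma(x,\rho)=\nabla_x\frac{\delta\calE_\gamma}{\delta\rho}(\rho)(x).
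\end{equation}
The Gaussian surrogate is
\begin{equation}\label{eq:gauss}
\tilde\rho_{n+1}=\big(\Id-hu_{\omega_{n+1}}(\cdot,\tilde\rho_n)\big)_\#\tilde\rho_n,
\qquad \tilde\rho_0=\rho_0,
\end{equation}
where the Gaussian field $u_\omega(\cdot,\rho)$ has the mean $\bar u(\cdot,\rho)$ and the covariance kernel $K_\rho$ of $u_\gamma(\cdot,\rho)$. We study the weak error
\[
e_{n,h}(G,\rho_0):=\big|\E G(\rho_n)-\E G(\tilde\rho_n)\big|.
\]

The main theorem of Oprea, Li and Yang~\cite{OLY} states that $e_{n,h}\le CTe^{\Lambda T}h^2$ for $n=\lfloor T/h\rfloor$, for measures on a compact convex set. Earlier, Gess, Kassing and Konarovskyi~\cite[Theorem~3.3]{GKK} proved order two on $\calP_2(\R^d)$ for a continuous-time surrogate, building on~\cite{GGK}. They require five derivatives of the mean field, and four of the sample fields and of $G$. Cerrai, Li, Nair and Yoon~\cite{CLNY} proved the discrete-time result in Hilbert spaces, with three derivatives of the drift and of the noise operator.

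Three restrictions remain. The first and most serious is smoothness of the noise. The proofs in~\cite{OLY,GKK,CLNY} differentiate the Gaussian transition operator at least three times; in~\cite{OLY} the needed bound is a hypothesis. For ReLU units or absolute-value losses, however, the sample gradients have jumps, and $K_\rho(x,y)$ has a kink at $x=y$. One Gaussian step then turns a smooth observable of two particles into one that need not be differentiable.

The second restriction is the finite horizon. Time-uniform bounds are known for strongly convex problems in $\R^d$~\cite{FGLLL,LW,BDE}. Long-time behavior is left open in~\cite{OLY} and~\cite{CLNY}.

The third is specific to~\cite{OLY}, which assumes that the Gaussian update preserves the compact domain. Taken literally, this forces the noise to vanish (Remark~\ref{rmk:source}). That paper asks for verifiable hypotheses and for unbounded domains.

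We work on all of $\R^d$, with hypotheses on the mean, the covariance and the moments of the noise. Suppose that $K_\rho(x,y)$ is no more singular than $|x-y|^\alpha$, in the sense of Assumption~\ref{ass:main}. We prove the following.
\begin{itemize}
\item The weak error is $\mathcal O(h^{2/(2-\alpha)})$, uniformly in $\rho_0$. This is order two for $\alpha=1$, where the noise need only be $\frac12$-H\"older in mean square. Under strong convexity the bound holds for all times, subject to a condition-number bound if the kernel is singular (Theorem~\ref{thm:main}).
\item The exponent $2/(2-\alpha)$ is optimal (Theorem~\ref{thm:sharp}). Thus $\alpha=1$ is the exact threshold for second-order accuracy in this scale.
\item Order two persists when the mean field contains a pair interaction that is only $C^{1,1}$ across the diagonal (Theorem~\ref{thm:sing}). This covers first-layer training of a mean-field ReLU network (Theorem~\ref{thm:relu}).
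\end{itemize}

The proof has two ingredients. First, we apply the telescoping identity of~\cite{LTE,OLY} to a third chain, whose noise covariance is frozen along gradient descent. Its noise is additive, so its transition operators preserve smoothness however rough $K$ is. Expansion around the deterministic path is classical~\cite{FW}, and was used for smooth Euclidean SGD in~\cite{FGLLL}. Second, we control the cost of freezing through the relative motion of two particles, which fluctuates least where $K$ is most singular. The role of this two-point motion is familiar from stochastic flows with non-smooth covariance~\cite{Harris,LJR}. Our lower bound is a discrete, quantitative form of the particle splitting found in~\cite{LJR}.

Section~\ref{sec:background} sets up the Gaussian field and a calculus for particle configurations. Section~\ref{sec:main} states the main results and proves the upper bounds. Section~\ref{sec:examples} treats the example that proves optimality and the ReLU network. Section~\ref{sec:conclusion} lists what remains open.

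\section{Mathematical background}\label{sec:background}

We write $|\cdot|$ for Euclidean and operator norms in finite dimensions, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $\bH=L^2([0,1];\R^d)$, with norm $\|\cdot\|$, and let $\mu_X\in\calP_2$ be the law of $X\in\bH$.

\subsection{Velocity fields and Gaussian realization}

Let $u_\gamma(x,\rho)$ be jointly measurable, with $\gamma$ drawn from a probability space $\Gamma$. Our upper bounds do not use that $u_\gamma$ is a gradient. Put
\[
\bar u=\E_\gamma u_\gamma,\qquad \zeta_\gamma=u_\gamma-\bar u,\qquad
K_\rho(x,y)=\E_\gamma\big[\zeta_\gamma(x,\rho)\otimes\zeta_\gamma(y,\rho)\big].
\]
We always assume that $(x,\rho)\mapsto\zeta_\gamma(x,\rho)$ is continuous in mean square. Its components then span a separable subspace of $L^2(\Gamma)$, with an orthonormal basis $(\phi_m)$. As in~\cite{GKK}, we take independent standard normals $\omega=(\xi_m)$ and set
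\[
u_\omega=\bar u+\zeta_\omega,\qquad
\zeta_\omega(x,\rho)=\sum_m\xi_m\,\E_\gamma\big[\zeta_\gamma(x,\rho)\phi_m(\gamma)\big],
\]
with $\zeta_\omega=0$ where the series diverges. This field is jointly measurable. It has the same covariances as $\zeta_\gamma$, jointly in $(x,\rho)$, and so it realizes~\eqref{eq:gauss}.

\subsection{Particle derivatives and test functionals}

We identify $X=(X^1,\dots,X^N)\in(\R^d)^N$ with a step function in $\bH$. Then $\mu_X=\frac1N\sum_i\delta_{X^i}$ and $\|X\|^2=\frac1N\sum_i|X^i|^2$. For $I\in\{1,\dots,N\}^m$, let $\partial_I$ be the derivative of order $m$ in the particles listed in $I$. In set operations, a tuple stands for the set of its entries. For a function $F$ on $(\R^d)^N$, a set $S$ of at most one index, and a map $\Phi$ of $(\R^d)^N$ to itself, define
\[
[F]_{m,S}=\max_I N^{\#(I\setminus S)}\sup|\partial_IF|,\qquad
[F]_m=[F]_{m,\emptyset},\qquad
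\langle\Phi\rangle_m=\max_j[\Phi^j]_{m,\{j\}}.
\]
In these seminorms $m$ always ranges over $1,2,3$.

\begin{defi}[Test functionals]
The class $\sC$ consists of the continuous $G:\calP_2\to\R$ such that $G^N(X):=G(\mu_X)$ is $C^3$ on $(\R^d)^N$ for every $N$, and
\[
\|G\|_{\sC}:=\sup|G|+\sup_N\max_m[G^N]_m<\infty.
\]
\end{defi}

Iterating the identity $\partial_iG^N(X)=N^{-1}\partial_\mu G(\mu_X)(X^i)$ \cite[Chapter~5]{CD} shows that $\sC$ contains every bounded functional with bounded continuous mixed Lions derivatives up to order three. Examples are $\int\varphi\,d\rho^{\otimes k}$ and $g(\int\varphi\,d\rho)$ with $g,\varphi\in C_b^3$.

\begin{prop}\label{prop:chain}
With $c_0=7^3$, and with $\pi$ ranging over the partitions of $\{1,\dots,m\}$,
\begin{equation}\label{eq:chain}
[F\circ\Phi]_{m,S}\le c_0\sum_\pi[F]_{\#\pi,S}\prod_{P\in\pi}\langle\Phi\rangle_{\#P}.
\end{equation}
If $\Phi=\Id-hb+y$, where $h\le1$, $\max_m\langle b\rangle_m\le A$ and $y$ is a constant vector, then
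\begin{equation}\label{eq:onestep}
\max_m[F\circ\Phi]_{m,S}\le(1+C_Ah)\max_m[F]_{m,S}.
\end{equation}
\end{prop}

\begin{proof}
By the chain rule, $\partial_I(F\circ\Phi)$ is the sum over $\pi$ and $J=(j_P)_{P\in\pi}$ of $\partial_JF$ applied to the factors $\partial_{I_P}\Phi^{j_P}$. Such a term carries $N^{-1}$ to the power
\[
\#(J\setminus S)+\sum_P\#(I_P\setminus\{j_P\})\ \ge\ \#(I\setminus S)+\#\big(J\setminus(I\cup S)\big).
\]
Choose the entries of $J$ one at a time. Each is either one of at most six indices already seen, or a new index with weight $1/N$. Hence $\sum_JN^{-\#(J\setminus(I\cup S))}\le7^3$, which proves~\eqref{eq:chain}. For~\eqref{eq:onestep}, expand every factor. The terms without $b$ add up to $(\partial_IF)\circ\Phi$. All others contain a factor $h$ and are counted as above.
\end{proof}

\subsection{Reduction to empirical measures}

\begin{prop}\label{prop:feller}
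Let $\bar u$ be Lipschitz on $\R^d\times\calP_2$, and let $\E_\gamma|\zeta_\gamma|^2$ be bounded. For fixed $n,h$ and bounded continuous $G$, the error $e_{n,h}(G,\rho_0)$ is continuous in $\rho_0\in\calP_2$.
\end{prop}

\begin{proof}
If $\rho^m\to\rho$ in $W_2$, choose lifts $X_m\to X$ almost everywhere and in $\bH$. For $\zeta=\zeta_\gamma$ or $\zeta_\omega$, mean-square continuity and bounded convergence give $\E\|\zeta(X_m,\rho^m)-\zeta(X,\rho)\|^2\to0$. The updated measures therefore converge in probability in $W_2$. So both transition operators preserve bounded continuous functions, and we iterate.
\end{proof}

It is thus enough to prove estimates for empirical measures, with constants independent of the number of particles.

\section{Convergence result}\label{sec:main}

One length scale governs the analysis. Two particles at distance $r$ receive relative kicks of size $hr^{\alpha/2}$, which add up to about $\sqrt{hr^\alpha}$ in $1/h$ steps. This is smaller than $r$ precisely when $r$ exceeds
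\begin{equation}\label{eq:ell}
\ell:=h^{1/(2-\alpha)},\qquad\text{which satisfies}\qquad \ell^2=h\ell^\alpha=h^2\ell^{2\alpha-2}.
\end{equation}
We will expand the kernel above this scale and use only its H\"older continuity below it.

\subsection{Main results}

On $(\R^d)^N$, write $b(X)^i=\bar u(X^i,\mu_X)$.

\begin{assumption}\label{ass:main}
There are $L\ge1$ and $\alpha\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(H1)] $\bar u$ and $\nabla_x\bar u$ are $L$-Lipschitz on $\R^d\times\calP_2$.
\item[(H2)] $\zeta_\gamma$ is continuous in mean square, and $\E_\gamma|\zeta_\gamma(x,\rho)|^3\le L$.
\item[(H3)] $|K_\rho(x,y)-K_\rho(x,x)|\le L|x-y|^\alpha$. Moreover, for $x,y\in\R^d$, $X\in\bH$ and $r=1\wedge|x-y|$, there is a linear map $\calL$ such that, for all $v,w\in\R^d$ and $H\in\bH$,
\begin{gather*}
|\calL(v,w,H)|\le L\big(|v|+\|H\|+r^{\alpha-1}|w|\big),\\
\big|K_{\mu_{X+H}}(x+v,y+v+w)-K_{\mu_X}(x,y)-\calL(v,w,H)\big|
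\le L\big(|v|^2+\|H\|^2+r^{\alpha-2}|w|^2\big).
\end{gather*}
When $x=y$, this is required only for $w=0$, with the terms in $w$ omitted.
\item[(H4)] For every $N$, $b$ is $C^3$ and $\max_m\langle b\rangle_m\le L$.
\end{enumerate}
We call $K$ \emph{regular} if (H3) holds with $\alpha=1$ and with $r$ replaced by $1$, for all $x,y$ and all $w$.
\end{assumption}

\begin{rmk}\label{rmk:check}
Conditions (H1) and (H4) hold if the mixed derivatives of $\bar u$ in $(x,\rho)$ of orders one to three are bounded and continuous. The kernel is regular if $(x,X)\mapsto\zeta_\gamma(x,\mu_X)\in L^2(\Gamma)$ is bounded and has a bounded Lipschitz derivative.

The model singular kernel is $k(x-y)$ with $k(z)=e^{-|z|^\alpha}$. For $|w|\le r/2$, (H3) follows from Taylor's formula. For $|w|>r/2$, it follows from $|k(z+w)-k(z)|\le|w|^\alpha$ and $|w|^\alpha+r^{\alpha-1}|w|\le Cr^{\alpha-2}|w|^2$.
\end{rmk}

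\begin{rmk}\label{rmk:source}
Assumption (A1) of~\cite{OLY} requires $x-hu_\omega(x,\rho)$ to lie in a compact set almost surely. A bounded Gaussian vector is constant, so that assumption implies $K\equiv0$. The test functionals in~\cite{OLY} have lifts with three Fr\'echet derivatives on $\bH$, a condition known to be very restrictive~\cite{BLPR}. It excludes $\int\sin x\,d\rho$, because $X\mapsto\cos X$ is not Fr\'echet differentiable at $0\in\bH$ (consider $X=\pi\mathbf 1_{[0,t]}$ as $t\to0$). This is why we use $\R^d$ and $\sC$.
\end{rmk}

\begin{thm}[Main result]\label{thm:main}
Let Assumption~\ref{ass:main} hold. The following bounds hold for $0<h\le h_0$, $G\in\sC$ and $\rho_0\in\calP_2$.
\begin{enumerate}
\item[(a)] If $nh\le T$, then
\[
e_{n,h}(G,\rho_0)\le C\|G\|_{\sC}\,h^2\iint\big((|x-y|\wedge1)\vee\ell\big)^{2\alpha-2}d\rho_0(x)\,d\rho_0(y)
\le C\|G\|_{\sC}\,h^{\frac2{2-\alpha}}.
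\]
Here $C$ and $h_0$ depend only on $d,L,\alpha,T$.
\item[(b)] Let $L_0=\sup|\nabla_x\bar u|$. Suppose that, for some $\lambda>0$,
\begin{equation}\label{eq:mono}
\big\langle\bar u(X,\mu_X)-\bar u(Y,\mu_Y),X-Y\big\rangle_{\bH}\ge\lambda\|X-Y\|^2,\qquad X,Y\in\bH.
\end{equation}
Suppose also that $K$ is regular and $\alpha=1$, or that $\alpha L_0<2\lambda$. Then
\[
\sup_{n\ge0}e_{n,h}(G,\rho_0)\le C\|G\|_{\sC}\,h^{\frac2{2-\alpha}},
\]
where $C$ and $h_0$ depend only on $d,L,\alpha,\lambda,L_0$.
\end{enumerate}
\end{thm}

For gradient fields, \eqref{eq:mono} says that the lift of the objective is $\lambda$-convex. For $\alpha=1$, both parts give order two. Part (a) also gives order two for every $\alpha$ when $d\ge2$ and $\rho_0$ has a bounded density, since the double integral then stays bounded. Uniformly in $\rho_0$, the exponent cannot be improved.

\begin{thm}[Optimality]\label{thm:sharp}
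Let $\alpha\in(0,1)$ and $d=1$. There are losses $\calE_\gamma(\rho)=\int f_\gamma\,d\rho$ satisfying Assumption~\ref{ass:main}, with each $f_\gamma$ real analytic and $|f_\gamma'|\le\sqrt2$, and there is $G\in\sC$, such that for every $T>0$
\[
\liminf_{h\to0}\ h^{-\frac2{2-\alpha}}\sup_{\rho_0}e_{\lfloor T/h\rfloor,h}(G,\rho_0)>0.
\]
The supremum may be restricted to two-point measures on $[0,1]$.
\end{thm}

For $\alpha=1$, optimality follows from the quadratic benchmark of~\cite[Section~4.1]{OLY}, taken without the projection. There $u_\gamma=x-\gamma$, the kernel is constant, and the error is $\frac19(1-e^{-3T})h^2+\mathcal O(h^3)$.

In a ReLU network the mean field is not smooth either. The next assumption allows for this.

\begin{assumption}\label{ass:sing}
Conditions (H1)--(H3) hold with $\alpha=1$, together with the following.
\begin{enumerate}
\item[(H4$'$)] $\bar u(x,\rho)=u_0(x,\rho)+\int B(x,y-x)\,d\rho(y)$, where $u_0$ satisfies (H4) and $B$ has a bounded Lipschitz gradient. Moreover $B(x,z)$ is $C^4$ on $\{z\ne0\}$, and for each $R$ there is $L_R$ with
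\[
|\partial_x^p\partial_z^qB(x,z)|\le L_R|z|^{-(q-2)_+}\qquad(p+q\le4,\ |x|\le R,\ 0<|z|\le R).
\]
\item[(H5)] $\E_\gamma|\zeta_\gamma(x,\rho)|^4\le L$ and $\E_\gamma|\zeta_\gamma(x,\rho)-\zeta_\gamma(y,\rho)|^4\le L|x-y|$.
\end{enumerate}
\end{assumption}

\begin{thm}[Non-smooth interactions]\label{thm:sing}
Let Assumption~\ref{ass:sing} hold, and let $T,R_0>0$. There are $C,h_0>0$ such that
\[
e_{n,h}(G,\rho_0)\le C\|G\|_{\sC}\,h^2
\]
for all $h\le h_0$, $nh\le T$, $G\in\sC$, and $\rho_0$ supported in $\{|x|\le R_0\}$.
\end{thm}

\subsection{Proof of the main result}\label{subsec:proof}

By Proposition~\ref{prop:feller} we may take $\rho_0=\mu_{X_0}$ with $X_0\in(\R^d)^N$. Note that, for fixed $h$, the double integral in Theorem~\ref{thm:main}(a) is also continuous in $\rho_0$. No constant below depends on $N$ or $h$, and $h$ is small.

We treat two regimes together. In regime (F), Assumption~\ref{ass:main} or~\ref{ass:sing} holds, all times are at most $T$, and $\theta_k=1$. In regime (U), the hypotheses of Theorem~\ref{thm:main}(b) hold, constants are uniform in time, and $\theta_k=e^{-ckh}$ for a small $c>0$.

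Fix one of the two dynamics, and write it and gradient descent as
\[
X_{k+1}=X_k-hb(X_k)-h\eta_{k+1},\qquad
\bar X_{k+1}=\bar X_k-hb(\bar X_k),\qquad \bar X_0=X_0.
\]
Given the past $\mathcal F_k$, the noise $\eta_{k+1}$ is centered, its components have bounded third moments, and its covariance blocks are $K^{ij}(X_k)$, where $K^{ij}(X):=K_{\mu_X}(X^i,X^j)$. Put $\Delta_k=X_k-\bar X_k$. Under either (H4) or (H4$'$), we have $\langle b\rangle_1\le C$ and
\begin{equation}\label{eq:lin}
\Delta_{k+1}=\big(\Id-hDb(\bar X_k)\big)\Delta_k-h\calR_k-h\eta_{k+1},\qquad
|\calR^i_k|\le C\big(|\Delta_k^i|+\|\Delta_k\|\big)^p\quad(p=1,2).
\end{equation}

We begin with the smoothness of dynamics driven by additive noise.

\begin{lem}\label{lem:stab}
Let $\Psi$ be a composition of $k$ maps $\Id-hb_l+y_l$, where the $y_l$ are constant vectors and $\max_m\langle b_l\rangle_m\le C$. In regime (U), let $b_l=b$. Then $\max_m\langle\Psi\rangle_m\le C\theta_k$.
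\end{lem}

\begin{proof}
In regime (F), iterate~\eqref{eq:onestep}.

In regime (U), split a Jacobian $J=Db(X)$ into its block-diagonal part $J^{\rm d}$ and the rest $J^{\rm o}$. The blocks of $J^{\rm o}$ have norm at most $L/N$. By~\eqref{eq:mono}, $J$ and $J^{\rm d}$ have symmetric part at least $\lambda$, and their norms are at most $2L$. Hence, for small $h$,
\begin{equation}\label{eq:contract}
\|\Id-hJ\|_{\rm op}\le\kappa,\qquad \|\Id-hJ^{\rm d}\|_{\rm op}\le\kappa,\qquad \kappa:=1-\lambda h/2.
\end{equation}
Let $v_0$ have one nonzero particle component, of length one. Let $v_l$ and $v_l'$ be its images under the first $l$ factors $\Id-hJ$ of $D\Psi$, and under their block-diagonal parts, respectively. Then $v'_l$ has at most one nonzero component, of length at most $\kappa^l$. The difference $w_l=v_l-v_l'$ satisfies $w_{l+1}=(\Id-hJ_l)w_l-hJ_l^{\rm o}v_l'$. Therefore
\[
\|w_{l+1}\|\le\kappa\|w_l\|+hL\kappa^l/N,\qquad
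|w_{l+1}^j|\le\kappa|w_l^j|+hL\big(\|w_l\|+\kappa^l/N\big).
\]
Solving these in turn gives $|w_k^j|\le C(1+kh)^2\kappa^k/N$. Thus $\langle\Psi\rangle_1\le C(1+kh)^2\kappa^k$.

Choose $T_0$ so that every composition $\Psi_0$ of $\lceil T_0/h\rceil$ steps has $c_0\langle\Psi_0\rangle_1\le\frac12$. Its other seminorms are bounded, by the case (F). By~\eqref{eq:chain}, composing on the right with $\Psi_0$ turns seminorms $(a_1,a_2,a_3)$ into at most
\[
\big(\tfrac12a_1,\ \tfrac12a_2+Ca_1,\ \tfrac12a_3+C(a_1+a_2)\big).
\]
This triangular map has spectral radius $\frac12$, which gives exponential decay. The remaining steps are covered by~\eqref{eq:onestep}.
\end{proof}

For a pair of particles $(i,j)$, usually suppressed from the notation, set
\begin{gather*}
Z_k=X_k^j-X_k^i,\qquad \bar Z_k=\bar X_k^j-\bar X_k^i,\qquad \delta_k=Z_k-\bar Z_k,\qquad \vartheta_k=\eta_k^j-\eta_k^i,\\
r_k=1\wedge|\bar Z_k|,\qquad s_k=r_k\vee\ell.
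\end{gather*}

\begin{lem}\label{lem:fluct}
In both regimes, $\E|\Delta_k^i|^2+|\E\Delta_k^i|\le Ch$. In regime (F), and in regime (U) when $\alpha L_0<2\lambda$, we also have $\E|\delta_k|^2\le Chs_k^\alpha$.
\end{lem}

\begin{proof}
\emph{One particle.} In regime (F), $\max_i\E|\Delta_{k+1}^i|^2\le(1+Ch)\max_i\E|\Delta_k^i|^2+Ch^2$. In regime (U), applying~\eqref{eq:contract} along the segment from $\bar X_k$ to $X_k$ gives
\[
\E\|\Delta_{k+1}\|^2\le\kappa^2\E\|\Delta_k\|^2+Ch^2,\qquad
\E|\Delta_{k+1}^i|^2\le\kappa\E|\Delta_k^i|^2+Ch\E\|\Delta_k\|^2+Ch^2.
\]
In both cases $\E|\Delta_k^i|^2\le Ch$, and so $\E|\calR_k^i|\le Ch$. A product of $l$ consecutive matrices $\Id-hDb(\bar X_k)$ has block row sums at most $C\theta_l$. This is immediate in regime (F) and follows from Lemma~\ref{lem:stab} in regime (U). Taking expectations in~\eqref{eq:lin} now gives $|\E\Delta_k^i|\le Ch$.

\emph{Two particles.} Let $A(X)=\int_0^1\nabla_x\bar u(X^i+\tau(X^j-X^i),\mu_X)\,d\tau$, $A_k=A(X_k)$ and $\bar A_k=A(\bar X_k)$. Then $\bar Z_{k+1}=(\Id-h\bar A_k)\bar Z_k$, so
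\begin{equation}\label{eq:s}
(1-L_0h)s_k\le s_{k+1}\le(1+L_0h)s_k.
\end{equation}
Moreover,
\begin{equation}\label{eq:delta}
\delta_{k+1}=(\Id-hA_k)\delta_k-h(A_k-\bar A_k)\bar Z_k-h\vartheta_{k+1}.
\end{equation}
By (H1) and (H3),
\begin{equation}\label{eq:pair}
|A_k-\bar A_k|\le L\big(|\Delta_k^i|+|\Delta_k^j|+\|\Delta_k\|\big),\qquad
\E\big[|\vartheta_{k+1}|^2\,\big|\,\mathcal F_k\big]\le C|Z_k|^\alpha.
\end{equation}
In regime (U), the symmetric part of $\nabla_x\bar u$ is at least $\lambda$. To see this, apply~\eqref{eq:mono} to two configurations that differ in one particle, and let the number of particles tend to infinity. In regime (F) the same holds with $\lambda:=-L$.

Put $m_k=\E|\delta_k|^2$, and suppose first that $|\bar Z_k|\le1$. Then $\E|Z_k|^\alpha\le r_k^\alpha+m_k^{\alpha/2}$. For any $\nu>0$, Young's inequality and~\eqref{eq:ell} give $hm_k^{\alpha/2}\le\nu m_k+C_\nu h\ell^\alpha$. Also $\|(A_k-\bar A_k)\bar Z_k\|_2\le C\sqrt h\,r_k$. Squaring~\eqref{eq:delta}, we obtain for any $\nu>0$
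\[
m_{k+1}\le(1-2\lambda h+\nu h+Ch^2)m_k+C_\nu h^2s_k^\alpha.
\]
By~\eqref{eq:s}, the ratio $a_k=m_k/(hs_k^\alpha)$ satisfies
\[
a_{k+1}\le\big(1+(\alpha L_0-2\lambda+\nu)h+Ch^2\big)a_k+C_\nu h.
\]
If instead $|\bar Z_k|>1$, then $s_{k+1}\ge\frac12$, and $a_{k+1}\le C$ by the one-particle bound. Since $a_0=0$, the sequence $a_k$ is bounded on finite horizons. If $\alpha L_0<2\lambda$, choosing $\nu$ small shows that it is bounded for all $k$.
\end{proof}

The next lemma measures the cost of freezing the covariance.

\begin{lem}\label{lem:cov}
Let $D_k^{ij}=K^{ij}(X_k)-K^{ij}(\bar X_k)$. In both regimes,
\[
|\E D_k^{ij}|+\sqrt h\,\|D_k^{ij}\|_2\le Ch\,s_k^{2\alpha-2}.
\]
For $i=j$, the right side may be replaced by $Ch$.
\end{lem}

\begin{proof}
Suppose that $r=r_k\ge\ell$. Apply (H3) at $(\bar X_k^i,\bar X_k^j,\bar X_k)$ with $(v,w,H)=(\Delta_k^i,\delta_k,\Delta_k)$. This gives $|D_k^{ij}-\calL|\le Q$, where $\calL$ is the linear term and $Q$ is the quadratic bound. The linear map is deterministic, so Lemma~\ref{lem:fluct} yields
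\[
|\E\calL|\le Chr^{\alpha-1},\qquad \|\calL\|_2\le C\sqrt h\,r^{\alpha-1},\qquad
\E Q\le C(h+r^{\alpha-2}hr^\alpha)\le Chr^{2\alpha-2}.
\]
Since $K$ is bounded, $|D_k^{ij}|\le|\calL|+\min(Q,C+|\calL|)\le2|\calL|+C\sqrt Q$. The claim follows because $r^{\alpha-1}\le r^{2\alpha-2}$. If $i=j$, so that $w=0$, or if $K$ is regular, the same argument uses only the one-particle estimates and gives $Ch$.

In the remaining case $r_k<\ell$, Lemma~\ref{lem:fluct} and~\eqref{eq:ell} give $\E|Z_k|^2\le C\ell^2$. By the H\"older bound in (H3),
\[
\|D_k^{ij}-D_k^{ii}\|_2\le L\big\||Z_k|^\alpha\big\|_2+L\ell^\alpha\le C\ell^\alpha=Ch\ell^{2\alpha-2}.
\qedhere
\]
\end{proof}

We now define the frozen chain. Let $b_k$ be deterministic maps with $\max_m\langle b_k\rangle_m\le C$. For Theorem~\ref{thm:main} we take $b_k=b$; another choice is made in Section~\ref{subsec:sing}. Let $\bar\eta_{k+1}$ be independent centered Gaussian vectors with covariance blocks $K^{ij}(\bar X_k)$. Set
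\[
\calV_n=G^N,\qquad \calV_k(X)=\E\,\calV_{k+1}\big(X-hb_k(X)-h\bar\eta_{k+1}\big).
\]
These functions are the same for SGD and for its Gaussian surrogate.

\begin{prop}\label{prop:compare}
Put $\varepsilon_k=b(X_k)-b_k(X_k)$, and
\[
\mathcal I_k=\frac1{N^2}\sum_{i,j}(s_k^{ij})^{2\alpha-2},\qquad
\mathcal D_k=\max_{i,j}\Big(|\E\varepsilon_k^i|+\E\big[|\varepsilon_k^i|\,(|\Delta_{k+1}^j|+h|\varepsilon_k^j|)\big]\Big).
\]
Then
\[
\big|\E G(\mu_{X_n})-\calV_0(X_0)\big|\le C\|G\|_{\sC}\sum_{k=0}^{n-1}\theta_{n-k-1}\big(h^3\mathcal I_k+h\mathcal D_k\big).
\]
\end{prop}

\begin{proof}
The difference equals $\sum_k\E[\calV_{k+1}(X_{k+1})-\calV_k(X_k)]$. Fix $k$ and write $\calV=\calV_{k+1}$. This is an average of functions $G^N\circ\Psi$, with $\Psi$ as in Lemma~\ref{lem:stab}. By~\eqref{eq:chain},
\[
M:=\max_m[\calV]_m\le C\|G\|_{\sC}\theta_{n-k-1}.
\]
We use repeatedly that $\sum_IN^{-\#I}\le5$ for tuples of a fixed length at most three.

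Let $Y=X_k-hb_k(X_k)$, so that $Y-h\eta_{k+1}=X_{k+1}+h\varepsilon_k$. Integrate the gradient of $\calV$ along the segment from $X_{k+1}$ to this point, and compare it with the deterministic gradient at $\bar X_{k+1}$. This gives
\[
\big|\E\calV(X_{k+1})-\E\calV(Y-h\eta_{k+1})\big|\le CMh\mathcal D_k.
\]
Next, expand to second order at $Y$. The first-order terms vanish by conditioning, and the remainders are controlled by third moments:
\[
\E\calV(Y-h\eta_{k+1})-\E\calV_k(X_k)
=\frac{h^2}2\sum_{i,j}\E\big[\partial_{ij}\calV(Y):D_k^{ij}\big]+\mathcal O(Mh^3).
\]
Let $\bar Y=\bar X_k-hb_k(\bar X_k)$. Since $\max_l\|Y^l-\bar Y^l\|_2\le C\sqrt h$,
\[
|\partial_{ij}\calV(\bar Y)|\le MN^{-\#\{i,j\}},\qquad
\|\partial_{ij}\calV(Y)-\partial_{ij}\calV(\bar Y)\|_2\le CMN^{-\#\{i,j\}}\sqrt h.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cov}, the sum over $i,j$ has absolute value at most
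\[
CM\sum_{i,j}N^{-\#\{i,j\}}\big(|\E D_k^{ij}|+\sqrt h\,\|D_k^{ij}\|_2\big)\le CMh(1+\mathcal I_k).
\]
As $\mathcal I_k\ge1$, summing over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b_k=b$, so that $\mathcal D_k=0$. Apply Proposition~\ref{prop:compare} to both dynamics and subtract. For (a), \eqref{eq:s} gives $\mathcal I_k\le C\mathcal I_0$, and $\mathcal I_0$ is the stated double integral. For (b), use $\mathcal I_k\le\ell^{2\alpha-2}$ and $h\sum_k\theta_k\le C$. In both cases, $h^2\ell^{2\alpha-2}=h^{2/(2-\alpha)}$ by~\eqref{eq:ell}.
\end{proof}

\subsection{Proof for non-smooth interactions}\label{subsec:sing}

Let Assumption~\ref{ass:sing} hold. We are in regime (F), with $\ell=h$ and $|X_0^i|\le R_0$. The points $\bar X_k^i$ stay in a fixed ball. For each pair, $s_k$ and $|\bar Z_k|+h$ are therefore comparable to $s:=s_0\in[h,1]$. The Gaussian field also satisfies (H5), with a larger constant, because its fourth moments are bounded by three times the square of its second moments.

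We will replace $B$ by a quadratic Taylor polynomial. The cubic term has coefficients as large as $1/s$, so we need a third-moment bound that gains a factor $s$.

\begin{lem}\label{lem:moments}
For $kh\le T$ and all particle indices,
\[
\E|\Delta_k^i|^4\le Ch^2,\quad \E|\delta_k|^4\le Ch^2s^2,\quad
\big|\E[\Delta_k^i\otimes\Delta_k^j\otimes\Delta_k^l]\big|\le Ch^2,\quad
\big|\E\delta_k^{\otimes3}\big|\le Ch^2s.
\]
\end{lem}

\begin{proof}
\emph{Fourth moments.} Rosenthal's inequality~\cite[Theorem~2.12]{HH} states that martingale differences $\xi_l$ satisfy
\begin{equation}\label{eq:rosenthal}
\E\Big|\sum_l\xi_l\Big|^4\le C\,\E\Big(\sum_l\E[|\xi_l|^2\mid\mathcal F_{l-1}]\Big)^2+C\sum_l\E|\xi_l|^4.
\end{equation}
Thus $\|h\sum_{l\le k}\eta_l^i\|_4\le C\sqrt h$, and Gronwall's lemma for $\max_i\|\Delta_k^i\|_4$ gives the first bound. Lemma~\ref{lem:fluct} gives $\E|Z_l|^2\le Cs^2$. So~\eqref{eq:pair} and (H5) imply
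\[
\E\Big|h\sum_{l\le k}\vartheta_l\Big|^4\le C(h^2s^2+h^3s)\le Ch^2s^2.
\]
Since $\|(A_l-\bar A_l)\bar Z_l\|_4\le Cs\sqrt h$, Gronwall's lemma in~\eqref{eq:delta} gives the second bound. We also obtain $\|\calR_k^i\|_2\le Ch$ and $\|\calR_k^i\|_4\le C\sqrt h$ from~\eqref{eq:lin}.

\emph{Third moments of $\Delta$.} Let $t_k$ be the maximum over $i,j,l$ of the third quantity. Write~\eqref{eq:lin} as $\Delta_{k+1}=F-h\eta_{k+1}$ and expand the triple product.
\begin{itemize}
\item The term without noise is at most $(1+Ch)t_k+Ch^3$, by H\"older's inequality and the bounds on $\calR_k$.
\item Terms with one noise factor vanish, and the term with three is $\mathcal O(h^3)$.
\item Terms with two noise factors have the form $h^2\E[F^i\otimes K^{jl}(X_k)]$. They are $\mathcal O(h^3)$, because $|\E F^i|\le Ch$ and $\|F^i\|_2\|D_k^{jl}\|_2\le Ch$.
\end{itemize}
Hence $t_{k+1}\le(1+Ch)t_k+Ch^3$, and $t_k\le Ch^2$.

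\emph{Third moments of $\delta$.} Now write $\delta_{k+1}=F-h\vartheta_{k+1}$, where
\[
F=(\Id-h\bar A_k)\delta_k-hW,\qquad W=(A_k-\bar A_k)Z_k.
\]
Since $Z_k=\bar Z_k+\delta_k$ and $A$ is bounded, $\|W\|_4\le C\sqrt{hs}$. Comparison with~\eqref{eq:lin} gives $W=\sum_l\Lambda_l\Delta_k^l+\calR_k^j-\calR_k^i$, where the deterministic matrices $\Lambda_l$ are determined by
\[
\sum_l\Lambda_lv^l=\lim_{\tau\to0}\tau^{-1}\big(A(\bar X_k+\tau v)-\bar A_k\big)\bar Z_k.
\]
By (H1), this limit has norm at most $Cs\max_l|v^l|$. Hence $\sum_l|\Lambda_l|\le Cs$, and
\[
|\E[\delta_k\otimes\delta_k\otimes W]|\le Cst_k+Ch\|\delta_k\|_4^2\le Ch^2s.
\]
Terms of $\E F^{\otimes3}$ with at least two factors $hW$ are $\mathcal O(h^2(hs)^{3/2})$. Therefore
\begin{equation}\label{eq:F3}
|\E F^{\otimes3}|\le(1+Ch)|\E\delta_k^{\otimes3}|+Ch^3s.
\end{equation}

The conditional covariance $\Sigma$ of $\vartheta_{k+1}$ is the value at $(X_k^i,X_k^j,X_k)$ of the function
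\[
(x,y,X)\mapsto K_{\mu_X}(x,x)-K_{\mu_X}(x,y)-K_{\mu_X}(x,y)^\top+K_{\mu_X}(y,y),
\]
which is bounded by $C|x-y|$. Let $\bar\Sigma$ be its value at $(\bar X_k^i,\bar X_k^j,\bar X_k)$. We claim that
\begin{equation}\label{eq:Sigma}
\|\Sigma-\bar\Sigma\|_2\le C\sqrt{hs}.
\end{equation}
If $r_k<h$, then $\|\Sigma\|_2+|\bar\Sigma|\le Ch$, which suffices. Otherwise $r=r_k$ is comparable to $s$. The function above then has an expansion as in (H3), with some linear part $\calL$. Take $w=0$ and $|v|+\|H\|=\sqrt r$ in that expansion. Both values of the function and the remainder are $\mathcal O(r)$, so by linearity
\[
|\calL(v,0,H)|\le C\sqrt r\,(|v|+\|H\|)\qquad\text{for all }v,H.
\]
At $(v,w,H)=(\Delta_k^i,\delta_k,\Delta_k)$, the linear part thus has $L^2$ norm at most $C\sqrt{hs}$. By the fourth-moment bounds, the remainder has $L^2$ norm at most $Ch\le C\sqrt{hs}$. This proves~\eqref{eq:Sigma}.

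Since $F=\E[\delta_{k+1}\mid\mathcal F_k]$, we have $|\E F|\le Ch$ and $\|F\|_2\le C\sqrt{hs}$. Together with $|\bar\Sigma|\le Cs$ and~\eqref{eq:Sigma}, this gives $|\E[F\otimes\Sigma]|\le Chs$. Finally, $\E|\vartheta_{k+1}|^3\le\E|\vartheta_{k+1}|^2+\E|\vartheta_{k+1}|^4\le Cs$. With~\eqref{eq:F3}, we obtain
\[
|\E\delta_{k+1}^{\otimes3}|\le(1+Ch)|\E\delta_k^{\otimes3}|+Ch^3s,
\]
and the last bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Let $\varphi$ be a smooth even probability density supported in the unit ball, and put $B_h(x,z)=\int B(x,z+hy)\varphi(y)\,dy$. Then $|B_h-B|\le Ch^2$, and the first and second derivatives of $B_h$ are uniformly bounded. On bounded sets,
\begin{equation}\label{eq:Bh}
|\partial_x^p\partial_z^qB_h(x,z)|\le C(|z|+h)^{-(q-2)_+},\qquad p+q\le4.
\end{equation}
For $|z|\ge2h$ this follows directly from (H4$'$). For $|z|<2h$, put $(q-2)_+$ derivatives on the mollifier, using that $B(x,\cdot)$ has bounded weak second derivatives.

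Fix $k$ and a pair $(i,j)$. Let $\sT_m(v,w)$ be the Taylor term of degree $m$ of $B_h$ at $(\bar X_k^i,\bar Z_k)$. Let $\chi$ be a fixed smooth compactly supported function equal to one on $\{|v|+|w|\le1\}$. Define $\tilde B_k^{ij}=\sT_0+\sT_1+\chi\sT_2$ and
\[
b_k(X)^i=u_0(X^i,\mu_X)+\frac1N\sum_j\tilde B_k^{ij}\big(X^i-\bar X_k^i,\ X^j-X^i-\bar Z_k^{ij}\big).
\]
The coefficients of $\sT_1$ and $\sT_2$ are bounded, so $\max_m\langle b_k\rangle_m\le C$.

Put $\varrho=|v|+|w|/\sqrt s$ and $E(v,w)=B(\bar X_k^i+v,\bar Z_k+w)-\tilde B_k^{ij}(v,w)$. We claim that
\begin{equation}\label{eq:E}
|E-\sT_3|\le C(h^2+\varrho^4),\qquad |E|\le C(h^2+\varrho^3).
\end{equation}
By~\eqref{eq:Bh}, $|\sT_3|\le C\varrho^3$. For $\varrho\ge1$, the claim thus follows from $|E|\le C(h^2+\varrho^2)$.

For $\varrho\le1$, expand $B_h$ to order three in $v$, with remainder $\mathcal O(|v|^4)$. Then expand each $\partial_x^pB_h(\bar X_k^i,\bar Z_k+w)$ to order $3-p$ in $w$. With $q=4-p$, this second remainder is at most $C|w|^qs^{-(q-2)_+}$. Indeed, this follows from~\eqref{eq:Bh} if $q\le2$ or if $|w|\le\frac12(|\bar Z_k|+h)$. Otherwise $|w|\ge cs$. The remainder is then at most $C|w|^2$ for $q=3$, and at most $C(|w|^2+|w|^3/s)$ for $q=4$, which gives the same bound. Since $|v|^p|w|^qs^{-(q-2)_+}\le\varrho^4$, we obtain~\eqref{eq:E}.

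Evaluate at $(v,w)=(\Delta_k^i,\delta_k)$. Lemma~\ref{lem:moments} gives $\E\varrho^4\le Ch^2$. It also gives $|\E\sT_3|\le Ch^2$, because the coefficient of $w^{\otimes3}$ is $\mathcal O(1/s)$ and the other coefficients are bounded. Averaging over $j$, we find
\[
|\E\varepsilon_k^i|\le Ch^2,\qquad \|\varepsilon_k^i\|_{4/3}\le Ch^{3/2}.
\]
Moreover $|E|\le C(h^2+|v|+|w|)$, so $\|\varepsilon_k^j\|_4\le C$. H\"older's inequality now yields $\mathcal D_k\le Ch^2$. Since $\mathcal I_k=1$, and the maps $b_k$ are the same for both dynamics, Proposition~\ref{prop:compare} finishes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

The first example reduces to a scalar recursion and proves optimality. In the second, both the mean and the covariance are non-smooth and depend on the current measure.

\subsection{A two-particle benchmark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
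We use random Fourier features~\cite{RR}. Let $\gamma=(\beta,\phi)$, where $\E e^{i\beta z}=e^{-|z|^\alpha}$ and $\phi$ is independent and uniform on $[0,2\pi]$. Take $f_\gamma(0)=0$ and
\[
u_\gamma(x)=f_\gamma'(x)=\sqrt2\cos(\beta x+\phi).
\]
Then $\bar u=0$ and $K(x,y)=e^{-|x-y|^\alpha}$, so Assumption~\ref{ass:main} holds by Remark~\ref{rmk:check}. Let
\[
G(\rho)=\iint\big(1-\cos(x-y)\big)\,d\rho(x)\,d\rho(y),\qquad n=\lfloor T/h\rfloor,
\]
and let $\rho_0$ put mass $\frac12$ at each of $0$ and $Z_0=\exp(-h^{-3})$. In either dynamics the final value of $G$ is $\frac12(1-\cos Z_n)$, where $Z_k$ is the difference of the two particles.

\emph{SGD keeps the particles together.} We have $|Z_{k+1}|\le(1+\sqrt2|\beta_{k+1}|)|Z_k|$, and $\E\log(1+\sqrt2|\beta|)<\infty$. By Markov's inequality, $\bP(|Z_n|>\sqrt{Z_0})\le Cnh^3$. Hence $\E G(\rho_n)\le Ch^2$.

\emph{The Gaussian chain separates them.} Here
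\[
Z_{k+1}=Z_k+h\varsigma(Z_k)\xi_{k+1},\qquad \varsigma(z)^2=2(1-e^{-|z|^\alpha})\asymp(1\wedge|z|)^\alpha,
\]
with independent standard normals $\xi_k$. By~\eqref{eq:rosenthal}, $\E Z_k^4\le Ch^2$ for $k\le n$.

Put $m_k=1+\E|Z_k/\ell^2|^{-1/2}$. Uniformly in $z$, we have $\E|z+t\xi|^{-1/2}\le Ct^{-1/2}$ for $t>0$. Since $\ell h^{-1/2}=\ell^{\alpha/2}$, this and Jensen's inequality give
\[
m_{k+1}\le1+C\ell^{\alpha/2}\big(1+\E|Z_k|^{-\alpha/4}\big)
\le C\big(1+\E|Z_k/\ell^2|^{-\alpha/4}\big)\le C_1\sqrt{m_k},
\]
with $C_1\ge1$. Thus $m_k\le C_1^2m_0^{2^{-k}}$. As $\log m_0\le h^{-3}$, we get $m_k\le2C_1^2$ for $k\ge n/2$ and small $h$. By Markov's inequality, there is $c_1>0$ such that
\begin{equation}\label{eq:event}
\bP\big(c_1\ell^2\le|Z_k|\le1\big)\ge\tfrac12,\qquad n/2\le k\le n.
\end{equation}

Let $p=2-\alpha\in(1,2)$ and $\psi(t)=\E|1+t\xi|^p-1$. This function is continuous and positive for $t>0$, and $\psi(t)/t^2\to p(p-1)/2$ as $t\to0$. Hence $\psi(t)\ge ct^2$ on bounded intervals. On the event in~\eqref{eq:event}, the quantity $t=h\varsigma(Z_k)/|Z_k|$ is at most $Ch\ell^{\alpha-2}=C$. On that event, therefore,
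\[
\E\big[|Z_{k+1}|^p\,\big|\,Z_k\big]-|Z_k|^p=|Z_k|^p\psi(t)\ge ch^2|Z_k|^{p-2+\alpha}=ch^2.
\]
The left side is always nonnegative, by convexity. Summing over $k$ gives $\E|Z_n|^p\ge ch$, and so $\E Z_n^2\ge ch^{2/(2-\alpha)}$. Consequently
\[
\E G(\tilde\rho_n)\ge\tfrac14\E Z_n^2-\tfrac1{48}\E Z_n^4\ge ch^{\frac2{2-\alpha}}-Ch^2.
\]
Since $\alpha<1$, the theorem follows.
\end{proof}

\subsection{A mean-field ReLU network}

A sample $\gamma=(a,t,Y)$ consists of an input $(a,t)\in\R^d\times\R$ and a bounded label $Y$. For $0<M\le\infty$, let $\sigma(\tau)=\min(\tau_+,M)$ and $\sigma'=\mathbf 1_{(0,M)}$. The case $M=\infty$ is the usual ReLU. Consider
\[
f_\rho(a,t)=\int\sigma(a\cdot x-t)\,d\rho(x),\qquad \calE_\gamma(\rho)=\tfrac12\big(f_\rho(a,t)-Y\big)^2.
\]
This is a two-layer network in which the outer weights and the weight of the last input coordinate are fixed. The sample velocity
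\[
u_\gamma(x,\rho)=\big(f_\rho(a,t)-Y\big)\,\sigma'(a\cdot x-t)\,a
\]
is discontinuous in $x$.

\begin{thm}\label{thm:relu}
Suppose that $(a,t)$ has a density $g_0$, and that $g_m:=g_0\,\E[Y^m\mid a,t]$ is smooth and compactly supported for $m=0,1,2$. Then the conclusion of Theorem~\ref{thm:sing} holds for every $M\in(0,\infty]$. In particular, the weak error is $\mathcal O(h^2)$, uniformly in the number of neurons.
\end{thm}

\begin{proof}
Let first $M<\infty$. We verify Assumption~\ref{ass:sing}.

\emph{Moments.} The field $u_\gamma$ is bounded and is Lipschitz in $\rho$. Also $\bP(u_\gamma(x,\rho)\ne u_\gamma(y,\rho))\le C|x-y|$. This gives (H2), (H5) and the H\"older bound in (H3).

\emph{Mean.} The decomposition in (H4$'$) holds with
\begin{align*}
u_0(x)&=-\int\!\!\int_0^Ma\,g_1(a,a\cdot x-\tau)\,d\tau\,da,\\
B(x,z)&=\int\!\!\int_0^Ma\,\sigma(\tau+a\cdot z)\,g_0(a,a\cdot x-\tau)\,d\tau\,da.
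\end{align*}
Derivatives in $x$ fall on $g_0$ and $g_1$. To estimate derivatives in $z$, mollify $\sigma$. The resulting bounds depend only on $\sup|\sigma|$, $\sup|\sigma'|$ and $\int|\sigma''|\le2$, so they pass to the limit. For $q\le2$, we see directly that $\partial_x^p\partial_z^qB$ is globally bounded. For $q>2$ and $z\ne0$, write
\[
\sigma^{(q)}(\tau+a\cdot z)=\big(|z|^{-2}z\cdot\nabla_a\big)^{q-2}\sigma''(\tau+a\cdot z)
\]
and integrate by parts in $a$. This gives the bound $C((1+|x|)/|z|)^{q-2}$. Hence (H4$'$) and (H1) hold.

\emph{Covariance.} The map $(x,X)\mapsto\bar u(x,\mu_X)$ is bounded and has a bounded Lipschitz derivative. It therefore suffices to prove the expansion in (H3) for the uncentered kernel $\E_\gamma[u_\gamma(x,\mu_X)\otimes u_\gamma(y,\mu_X)]$. Put
\[
Q_X=g_0f_{\mu_X}^2-2g_1f_{\mu_X}+g_2,\qquad F_a(X,\tau)=\int_{-\infty}^\tau Q_X(a,t)\,dt.
\]
Since $\sigma'=\mathbf 1_{(0,\infty)}-\mathbf 1_{[M,\infty)}$, the uncentered kernel is a signed sum of the four integrals
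\begin{equation}\label{eq:four}
\int a\otimes a\;F_a\big(X,\ \min(a\cdot x-c,\ a\cdot y-c')\big)\,da,\qquad c,c'\in\{0,M\}.
\end{equation}
The function $Q_X$ is bounded, has support in a fixed compact set, and is Lipschitz in $(X,t)$. Moreover, $\int|\sigma(\tau+\nu)-\sigma(\tau)-\nu\sigma'(\tau)|\,d\tau\le\nu^2$ for all $\nu\in\R$. It follows that
\[
\int\Big|f_{\mu_{X+H}}(a,t)-f_{\mu_X}(a,t)-\int_0^1\sigma'(a\cdot X(\theta)-t)\,a\cdot H(\theta)\,d\theta\Big|\,dt\le|a|^2\|H\|^2.
\]
Consequently, there are uniformly bounded linear forms $\calL_a$, depending on $(X,\tau)$, with
\[
F_a(X+H,\tau+\nu)=F_a(X,\tau)+\calL_aH+Q_X(a,\tau)\,\nu+\mathcal O(\|H\|^2+\nu^2).
\]
When $(x,y)$ moves to $(x+v,y+v+w)$, the minimum in~\eqref{eq:four} changes by an amount $\nu$ with $|\nu|\le C(|v|+|w|)$. Setting $\iota(a)=a\cdot(y-x)+c-c'$, we have
\[
\big|\nu-a\cdot v-\mathbf 1_{\{\iota(a)<0\}}\,a\cdot w\big|\le|a\cdot w|\,\mathbf 1_{\{|\iota(a)|\le|a\cdot w|\}}.
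\]
The right side vanishes if $w=0$. If $x\ne y$, its integral over the bounded range of $a$ is at most $C|w|^2/|x-y|$, since it is supported in a slab of width $C|w|/|x-y|$. This proves (H3) with $\alpha=1$, and Theorem~\ref{thm:sing} applies.

\emph{The case $M=\infty$.} Let $\rho$ be supported in $\{|x|\le R\}$, so that $|u_\gamma(\cdot,\rho)|\le C(1+R)$. The field depends on $x$ only through the half-space with unit normal $\mathbf n_x=(x,-1)/|(x,-1)|$. Since $g_0$ is bounded with compact support,
\[
\E|\zeta_\omega(x,\rho)-\zeta_\omega(y,\rho)|^2\le C(1+R)^2|\mathbf n_x-\mathbf n_y|.
\]
Thus $\zeta_\omega/(1+R)$ is a Gaussian field of bounded variance whose covering numbers are polynomial, uniformly in $\rho$. By Dudley's entropy bound and Gaussian concentration~\cite[Sections~1.3 and~2.1]{AT}, it has a continuous version whose supremum has uniformly bounded fourth moment. By Fubini's theorem, the same moment bound holds for the $\rho$-essential supremum of our measurable version.

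Let $R_k$ be the maximum of $|x|$ on the support of the $k$-th iterate, in either dynamics. We have shown that
\[
1+R_{k+1}\le(1+R_k)(1+h\Xi_{k+1}),\qquad \Xi_{k+1}\ge0,\quad \E[\Xi_{k+1}^4\mid\mathcal F_k]\le C_2^4.
\]
By~\eqref{eq:rosenthal} and Markov's inequality, $h\sum_{k\le n}\Xi_k\le C_2T+1$ with probability at least $1-Ch^2$. On this event, all iterates are supported in the ball of radius $R_*=(1+R_0)e^{C_2T+1}$.

Choose a finite $M'$ larger than $|a\cdot x-t|$ for all $|x|\le R_*$ and $(a,t)\in\operatorname{supp}g_0$. The chains with levels $M'$ and $\infty$ have the same transition law at every measure supported in that ball. Their expectations of $G$ therefore differ by at most $Ch^2\sup|G|$. The result for $M'$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The accuracy of the Gaussian surrogate for SGD over $\calP_2$ is governed by the covariance kernel near the diagonal. A singularity of order $\alpha$ gives worst-case weak order exactly $2/(2-\alpha)$. Order two needs no derivatives of the sample gradients and holds for a ReLU network. For strongly convex problems with regular covariance, it holds for all times.

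Some limitations remain. For singular kernels, our time-uniform bound uses $\alpha L_0<2\lambda$, and we have not shown that this condition is necessary. Theorems~\ref{thm:sing} and~\ref{thm:relu} concern finite horizons and compactly supported initial measures. When all weights of a ReLU network are trained, the kernel is also singular where two distinct neurons are parallel, and that case is not covered. Finally, as in~\cite{OLY}, our surrogate runs in discrete time. For $\alpha<1$, the splitting in Theorem~\ref{thm:sharp} suggests that a continuous-time model may need flows of kernels, as in~\cite{LJR}, in place of flows of maps.

\end{document}
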